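# Optimal Width for Free-Probability Kernels in Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky linear reservoir with nonlinear readout features has a deterministic large-width kernel, which Malacarne, Ceni and Gallicchio recently used to select hyperparameters without rollouts. Their limit theorem is qualitative and fixes both the input and the hyperparameters. We determine the approximation error up to constants, uniformly over bounded input histories, context lengths and normalized candidates of memory at most $m$. At width $n$ with $d$ input channels, the error is of order $m\sqrt{(d+\log m)/n}$ for Ginibre recurrence and $\sqrt{m(d+\log m)/n}$ for Haar-orthogonal recurrence. Two ensembles with the same kernel therefore need widths that are quadratic and linear in the memory. No recurrent matrix improves on the orthogonal rate for linear features. We also extend the complete-history limit to all i.i.d. recurrent weights of finite variance, and derive a finite-width guarantee for selection over a continuum of candidates.

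## I. Introduction

Reservoir computing (RC) trains a linear readout on the states of a fixed random recurrent network [2]. Much of its cost lies in choosing the recurrent gain, input scale and leakage rate, since each candidate normally has to be simulated.

Malacarne, Ceni and Gallicchio [1] avoid these simulations for linear recurrences with coordinate-wise nonlinear features. Their Theorem 1 states that each entry of the feature Gram matrix converges in probability to a deterministic kernel, for Ginibre recurrence, a fixed context length and a fixed input. They extend it to the complete history at any fixed gain below one, and obtain the same kernel for Haar-orthogonal recurrence.

These limits do not say how wide the deployed reservoir must be, or whether the choice of ensemble matters. We answer both questions. Our bounds hold on one event for all bounded inputs, so they also cover long pilot sequences and inputs that depend on the weights.

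The main difficulty arises with long memory. A Ginibre matrix has norm close to two and spectral radius close to one, and its effect must be followed over arbitrarily many steps. We show that, on the subspace reached by the input, it is similar to a very small perturbation of a shift.

The contributions are as follows.

1. We prove matching upper and lower bounds on the uniform error of the nonlinear kernel, for Ginibre and Haar-orthogonal recurrence (Theorem 1). Memory and input dimension may grow with the width, and the history may be infinite.
2. We prove a lower bound for every recurrent matrix, which shows that the orthogonal rate is optimal (Theorem 2).
3. We replace Gaussian recurrent weights by arbitrary i.i.d. weights with mean zero and variance one in the complete-history limit (Theorem 3).
4. We bound the loss from zero-rollout selection, without a finite grid or a unique optimum (Corollary 1).

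The proofs are in Appendices A–D.

## II. Background and Problem Formulation

Infinite-width reservoirs were formulated as kernel machines by Hermans and Schrauwen [3]. Tensor programs give such limits for a fixed number of steps [4], also for non-Gaussian weights with all moments [5]. Dong et al. [6] prove concentration when the recurrent weights are redrawn at every step.

For linear states, Tiňo [7] and Boutaib [8] analyze the Gram matrix of propagated inputs. Charles, Yap and Rozell [9] prove restricted isometry estimates for orthogonal reservoirs.

Long times have been studied through traces and spectra. Erdős, Krüger and Renfrew [10] compute the averaged decay of randomly coupled linear systems, and Feng [13] finds their covariance spectrum near instability. For complex Ginibre matrices, Seleznova [11] shows that the mean signal energy leaves its infinite-width value at depth $\sqrt n$. Seleznova and Dörnemann [12] determine its higher moments. These results average over directions and do not give uniform control of a nonlinear kernel.

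We use the model of [1]. Let $W\in\mathbb R^{n\times d}$ be standard Gaussian, meaning that its entries are i.i.d. $\mathcal N(0,1)$. Let $X\in\mathbb R^{n\times n}$ be independent of $W$. In the *Ginibre* ensemble $\sqrt nX$ is standard Gaussian, and in the *Haar* ensemble $X$ is uniform on $O(n)$.

A candidate is $\theta=(\sigma_r,\sigma_{\rm in},\alpha)$, with $\sigma_r,\sigma_{\rm in}\ge0$ and $0<\alpha\le1$. A history is a sequence $u=(u_k)_{k\ge0}$ in the unit ball of $\mathbb R^d$, indexed by lag. For a context length $L\le\infty$, the state and the empirical kernel are
$$
x_\theta^{(L)}(u)=\frac{\alpha\sigma_{\rm in}}{\sqrt d}\sum_{k=0}^L\big((1-\alpha)I+\alpha\sigma_rX\big)^kWu_k,
$$
$$
K^{(L)}_{\psi,n,\theta}(u,v)=\frac1n\,\psi\big(x^{(L)}_\theta(u)\big)^\top\psi\big(x^{(L)}_\theta(v)\big).
$$
The free-probability kernel is $K^{(L)}_{\psi,\theta}(u,v)=\mathbb E[\psi(g_u)\psi(g_v)]$, where $g$ is a centered Gaussian process with covariance
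$$
Q(u,v)=\frac{\alpha^2\sigma_{\rm in}^2}{d}\sum_{k,l=0}^L u_k^\top v_l\sum_{j\le\min(k,l)}\binom kj\binom lj(1-\alpha)^{k+l-2j}(\alpha\sigma_r)^{2j}.
$$

## III. Finite-Width Accuracy of the Free-Probability Kernel

Throughout, $\psi$ is 1-Lipschitz and $|\psi(0)|\le1$. It need not be bounded. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Memory and uniform kernel error

Define the *memory* and *amplitude* of $(\theta,L)$ by
$$
m_{\theta,L}=\min\Big\{L+1,\frac1{(1-\sigma_r)_+}\Big\},\qquad
s_{\theta,L}=\sigma_{\rm in}\max(1,\sigma_r)^L\sqrt{\frac{m_{\theta,L}}d}.
$$
For real $m\ge1$, let $\Theta_m$ contain all pairs with memory at most $m$ and amplitude at most one. We study
$$
\mathcal E_\psi(m)=\sup_{(\theta,L)\in\Theta_m}\ \sup_{u,v}\big|K^{(L)}_{\psi,n,\theta}(u,v)-K^{(L)}_{\psi,\theta}(u,v)\big|,
$$
which is set to $\infty$ if a state series diverges. Other amplitudes, input bounds and Lipschitz constants are handled by rescaling $\psi$. In particular, the setting of [1, Theorem 1] is included.

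For a sequence $a=(a_j)_{j\ge0}$ in $\mathbb R^d$, put
$$
x(a)=\sum_jX^jWa_j,\qquad \|a\|^2=\sum_j\|a_j\|^2,\qquad\|a\|_m^2=\sum_je^{j/m}\|a_j\|^2 .
$$

**Lemma 1 (Leakage as averaging).** *For $(\theta,L)\in\Theta_m$, let*
$$
a_j(u)=\frac{\sigma_{\rm in}\sigma_r^j}{\sqrt d}\sum_{k=j}^L\binom kj\alpha^{j+1}(1-\alpha)^{k-j}u_k .
$$
*Then $\|a(u)\|\le1$, $\|a(u)\|_m\le4$ and $Q(u,v)=\langle a(u),a(v)\rangle$. Moreover, $x^{(L)}_\theta(u)=x(a(u))$ whenever*
$$
\sup_je^{-j/(2m)}\|X^jW\|<\infty.\tag{1}
$$

*Proof.* The weights $\binom kj\alpha^{j+1}(1-\alpha)^{k-j}$ sum to one over $k\ge j$. With $m'=m_{\theta,L}\le m$, this gives $\|a(u)\|\le1$ and $\|a_j\|\le e^{1-j/m'}/\sqrt{m'}$. Hence $\|a\|_m^2\le e^2/(1-e^{-1})<16$. Both identities follow from the binomial theorem. For $L=\infty$ we have $\sigma_r\le e^{-1/m}$, so (1) justifies the rearrangement. ∎

We will use that $(x,x')\mapsto n^{-1}\psi(x)^\top\psi(x')$ is Lipschitz on bounded sets for the norm $\|\cdot\|/\sqrt n$. Likewise, the limiting kernel is Lipschitz in $(a(u),a(v))$ on bounded sets. Both facts follow from the Cauchy–Schwarz inequality.

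### B. Sharp rates for Ginibre and orthogonal recurrence

For $t\ge0$, define
$$
R_{\rm Gin}(t)=m\sqrt{\frac{d+\log m+t}{n}},\qquad R_{\rm Haar}(t)=\sqrt{\frac{m(d+\log m+t)}{n}}.
$$
In this subsection $X$ is Ginibre or Haar, and $R$ is the corresponding rate.

**Proposition 1 (Coupling with independent features).** *Suppose $R(t)\le c$. On an extended probability space, there are an integer $N$ and a standard Gaussian $Z\in\mathbb R^{n\times Nd}$ with the following property. With probability at least $1-e^{-t}/2$, (1) holds and, for all $a$ with $\|a\|_m<\infty$,*
$$
n^{-1/2}\|x(a)-Z\bar a\|+\|a-\bar a\|\le CR(t)\|a\|_m,
$$
*where $\bar a=(a_0,\dots,a_{N-1})$.*

**Theorem 1 (Sharp uniform kernel error).** *Let $n,d,m\ge1$.*

*(a) If $R(t)\le c$, then*
$$
\mathbb P\big(\mathcal E_\psi(m)\le CR(t)\big)\ge1-e^{-t}.
$$

*(b) If $\psi\in C^1$, $\psi(0)=0$ and $0<\psi'\le1$, as for $\psi=\tanh$, then*
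$$
\mathbb P\big(\mathcal E_\psi(m)\ge c_\psi\min\{1,R(0)\}\big)\ge\tfrac15,
$$
*where $c_\psi>0$ depends only on $\psi$. This holds already for candidates with $\alpha=1$, $L=\infty$ and $\sigma_r\le1-1/m$.*

**RC interpretation and proof idea.** For $\psi=\tanh$, and with $m$ and $d$ depending arbitrarily on $n$, the uniform error vanishes in probability if and only if
$$
n\gg m^2(d+\log m)\quad\text{(Ginibre)},\qquad n\gg m(d+\log m)\quad\text{(Haar)}.
$$
Proposition 1 compares the reservoir with a model whose units are independent, and chaining then gives (a). For (b), we find many well-separated oscillating inputs on which the error behaves like a Gaussian process.

### C. Other recurrent ensembles

**Theorem 2 (Optimality of the orthogonal rate).** *For every recurrent matrix $X$ independent of $W$, and for $\psi(x)=x$,*
$$
\mathbb P\big(\mathcal E_\psi(m)\ge c\min\{1,R_{\rm Haar}(0)\}\big)\ge\tfrac14 .
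$$

Thus no choice of topology, including the cyclic shift, improves the rate in Theorem 1(a) over the class of Lipschitz feature maps.

**Theorem 3 (Finite variance suffices).** *Let the entries of $\sqrt nX$ be i.i.d. copies of a fixed real random variable with mean zero and variance one. For fixed $m$ and $d$, $\mathcal E_\psi(m)\to0$ in probability as $n\to\infty$.*

The complete-history proof in [1] uses strong convergence of $X$. That tool is unavailable here, since $\|X\|$ can diverge. We use the characteristic polynomial instead.

### D. Zero-rollout selection

Take any finite training and validation sets $\mathcal T,\mathcal V$ of labelled histories, with training targets $Y$ of root mean square norm at most one. Let $\mathcal R_n$ and $\mathcal R$ be the validation root mean square errors of ridge regression with the empirical and deterministic kernels.

**Corollary 1 (Selection regret).** *Let $0<\lambda_0\le1$. For all $(\theta,L)\in\Theta_m$ and all ridge parameters $\lambda\ge\lambda_0|\mathcal T|$,*
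$$
|\mathcal R_n-\mathcal R|\le2\lambda_0^{-3/2}\mathcal E_\psi(m).
$$
*On any set of such candidates, a minimizer of $\mathcal R$ therefore satisfies $\mathcal R_n\le\inf\mathcal R_n+4\lambda_0^{-3/2}\mathcal E_\psi(m)$.*

*Proof.* Write $K,K_n$ for the training blocks and $K',K'_n$ for the validation–training blocks. The predictions differ by
$$
\big[K_n'-K'-K'(K+\lambda I)^{-1}(K_n-K)\big](K_n+\lambda I)^{-1}Y.
$$
We have $\|K_n-K\|\le|\mathcal T|\mathcal E_\psi$ and $\|K_n'-K'\|\le\sqrt{|\mathcal T||\mathcal V|}\,\mathcal E_\psi$. The deterministic kernel is positive semidefinite with diagonal at most four, so $\|K'(K+\lambda I)^{-1}\|\le\sqrt{|\mathcal V|/\lambda}$. Finally, $\|(K_n+\lambda I)^{-1}Y\|_F\le\sqrt{|\mathcal T|}/\lambda$. Combine these bounds and divide by $\sqrt{|\mathcal V|}$. ∎

## IV. Discussion

**The stability margin.** The selector in [1] keeps a fixed distance from instability. For fixed $d$, Theorem 1 shows that the margin $1-\sigma_r$ may shrink, provided that it dominates $\sqrt{(\log n)/n}$ for Ginibre recurrence or $(\log n)/n$ for Haar recurrence. The first scale is also the order by which the Ginibre spectral radius exceeds one [21].

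**Scope and extensions.** The rates are worst-case over inputs, and a particular input may have smaller error. Theorem 2 concerns linear features and Gaussian input weights. Theorem 3 gives no rate, and Corollary 1 is uninformative for very small ridge parameters. We do not treat nonlinear recurrences.

## V. Conclusion

The free-probability kernel describes a finite reservoir on all bounded histories at once, and the width required for this is now known up to constants. Ginibre and orthogonal reservoirs share the limit, but the former needs more units by a factor of the order of the memory.

## Appendix A. Ginibre Coupling

### A.1. Proof roadmap and notation

We first represent $X$ on the reachable subspace as a perturbed shift. We then construct a change of basis that removes most of the perturbation, and finally control remote lags. Standard Gaussian norm bounds and concentration, together with the Bernstein, Hanson–Wright and Sudakov inequalities, are used as in [22].

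In Appendices A and B, set
$$
b=\lceil10m\rceil,\qquad h=\lceil d+t+\log b\rceil+h_0 .
$$
Appending independent columns to $W$, we may assume that it has $h$ columns. The exceptional events below have total probability at most $Ce^{-h}$. The absolute integer $h_0$ is chosen to make this at most $e^{-t}/4$.

A vector $y\in\mathbb R^{Nh}$ consists of *levels* $y_0,\dots,y_{N-1}\in\mathbb R^h$. Consecutive groups of $b$ levels form *segments*, numbered from zero. For a matrix $H$, we write $H[k,l]$ for level blocks and $H_{\mu\nu}$ for segment blocks. Put
$$
|y|_s^2=\sum_ke^{2sk/b}\|y_k\|^2,
$$
and let $|H|_{s'\to s}$ be the induced operator norms. The same notation applies to infinite sequences, and $|a|_5\le\|a\|_m$.

Let $S$ move level $k$ to level $k+1$ and annihilate the last level. Let $\iota$ embed $\mathbb R^h$ as level zero. Then $|S|_{s\to s}\le e^{s/b}$ and $|S^\top|_{s\to s}\le e^{-s/b}$.

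In this appendix, set
$$
N=\Big\lfloor\frac n{2h}\Big\rfloor,\qquad \varepsilon=b\sqrt{\frac hn},\qquad p_\nu=h+\lceil3\log(\nu+1)\rceil,\qquad\varepsilon_\nu=b\sqrt{\frac{p_\nu}n}.
$$
Since $\varepsilon\le CR_{\rm Gin}(t)$, we may assume that $\varepsilon$ is below any given absolute constant. From $\nu+1\le b^2/\varepsilon^2$ and $\log b\le h$, we obtain $\varepsilon_*:=\max_\nu\varepsilon_\nu\le C\sqrt\varepsilon$.

Call $H$ *small* if $|H|_{2\to2}\le C\sqrt\varepsilon$ and $|H|_{4\to2}\le C\varepsilon$. Call it *negligible* if $|H|_{4\to2}\le C\varepsilon^{3/2}$. A product of two small matrices is negligible. If $H$ is small, so are $SHS^\top$ and $(I+H)^{-1}-I$.

An upper triangular matrix is small if
$$
\|H_{\mu\nu}\|\le C\varepsilon_\nu e^{\nu-\mu}\qquad(\mu\le\nu).\tag{2}
$$
Indeed, in the two weighted norms its blocks are bounded by $C\varepsilon_*e^{-(\nu-\mu)}$ and $C\varepsilon e^{-(\nu-\mu)}$, and Schur's test applies.

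### A.2. Triangular representation

The following is a block form of the Hessenberg model of a Ginibre matrix [14], [15], obtained by Gaussian conditioning as in [16].

Let $z_1,\dots,z_h$ be the columns of $W$. Recursively, let $o_i$ be the $i$th Gram–Schmidt vector of $z_1,z_2,\dots$, and set $z_{i+h}=\sqrt nXo_i$. Each $o_i$ is determined by the vectors already revealed and is orthogonal to $o_1,\dots,o_{i-1}$. Hence $Z=(z_1,\dots,z_{Nh})$ is standard Gaussian, and $\|Z\|\le3\sqrt n$ except with probability $e^{-h}$.

Write $Z=\sqrt n\,OU$, where $O$ has columns $o_i$ and $U$ is upper triangular. By Bartlett's decomposition, the entries of $U$ are independent, with $nU_{ii}^2\sim\chi^2_{n-i+1}$ and $U_{ij}\sim\mathcal N(0,1/n)$ for $i<j$. If the last level of $y$ vanishes, then $XZy=ZSUy$. Thus $X^jW=Z(SU)^j\iota$ for $j<N$.

Put $c_k=\sqrt{1-kh/n}$ and $\pi_k=\prod_{l<k}c_l$. Let $\Lambda$ and $\Pi$ multiply level $k$ by $c_k$ and $\pi_k$. Then $\Pi S=S\Lambda\Pi$. Since $0\le1-\pi_k\le1-c_k\pi_k\le k^2h/n=\varepsilon^2(k/b)^2$,
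$$
|\Pi-I|_{2\to0}\le\varepsilon^2,\qquad|\Lambda\Pi-I|_{2\to0}\le\varepsilon^2.\tag{3}
$$
Define a diagonal matrix $\Delta$ and a strictly upper triangular matrix $F$ by
$$
I+\Delta+F=(\Lambda\Pi)^{-1}U\Pi .
$$
With $M=S(I+\Delta+F)$, we obtain
$$
X^jW=Z\Pi M^j\iota\qquad(j<N).\tag{4}
$$

The entries of $F$ are independent centered Gaussians, independent of $\Delta$. Their variances are at most $2/n$, because $\pi_k$ decreases and $c_k^2\ge1/2$.

Concentration of the $\chi$ distribution gives $|\Delta_{ii}|\le C\sqrt{p_\nu/n}$ in segment $\nu$, except with probability $e^{-4p_\nu}$ for each entry. A segment has at most $bh\le e^{2h}$ entries. By a union bound, $b\Delta$ satisfies (2) except with probability $Ce^{-h}$.

### A.3. An adapted Gaussian estimate

Let $\gamma=1-1/b$, and define
$$
\mathcal L(Y)=\sum_{r\ge0}\gamma^rS^rY(S^\top)^r,\qquad [H]=\max_{\mu\le\nu}e^{\mu-\nu}\|H_{\mu\nu}\|.
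$$
Call $H$ *adapted* if, for each $i$, its $i$th column is a function of the first $i$ columns of $F$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. If $H$ is adapted and upper triangular, and $[H]\le1$ almost surely, then with probability at least $1-2e^{-h}$,*
$$
\|\mathcal L(HF)_{\mu\nu}\|\le C_0\varepsilon_\nu e^{\nu-\mu}\qquad\text{for all }\mu\le\nu.
$$

*Proof.* We first show that, for a standard Gaussian $Nh\times Nh$ matrix $G$ and an integer $p\ge h$,
$$
\mathbb E\|\mathcal L(G)_{\mu\nu}\|^{2p}\le(Cb\sqrt p)^{2p}.\tag{5}
$$
The moment comparison follows Haagerup and Thorbjørnsen [17].

Write $\mathcal L(G)_{\mu\nu}=\sum_\lambda V_\lambda\otimes G[\lambda]$, where $\lambda$ ranges over pairs of levels. For $k$ in segment $\mu$ and $l$ in segment $\nu$, the entry $(V_\lambda)_{kl}$ is $\gamma^r$ if $(k,l)=\lambda+(r,r)$ with $r\ge0$, and is zero otherwise. Each $V_\lambda$ has at most one nonzero entry in each row and column. Every row and column sum of $\sum_\lambda V_\lambda$ is at most $b^2$.

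By Wick's formula, the expected trace of the $p$th power of $\mathcal L(G)_{\mu\nu}\mathcal L(G)_{\mu\nu}^\top$ is a sum $\sum_{\mathfrak p}w_{\mathfrak p}g_{\mathfrak p}$ over pairings of $2p$ positions. Here $g_{\mathfrak p}\ge0$, and $\sum g_{\mathfrak p}=\mathbb E\operatorname{Tr}(G_0G_0^\top)^p$ for a standard Gaussian $h\times h$ matrix $G_0$. The coefficient $w_{\mathfrak p}$ sums $\operatorname{Tr}(V_{\lambda_1}V_{\lambda_2}^\top\cdots V_{\lambda_{2p}}^\top)$ over labels that agree on paired positions.

Expand this trace as a walk. There are at most $b$ starting points. At the first position of a pair, summing over the label and the next point costs at most $b^2$. At the second position, the label is fixed and the cost is at most one. Hence $w_{\mathfrak p}\le b^{2p+1}$. Since $\mathbb E\operatorname{Tr}(G_0G_0^\top)^p\le h(C\sqrt p)^{2p}$ and $bh\le e^{2p}$, (5) follows.

Now fix $\mu\le\nu$. The block $\mathcal L(HF)_{\mu\nu}$ involves only blocks $(HF)_{\mu'\nu'}$ with $\nu'-\mu'\le\nu-\mu+1$. Let $Y$ be $HF$ with all other blocks set to zero.

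Given the earlier columns of $F$, column $j$ of $Y$ is centered Gaussian with covariance $\Sigma_j\preceq(2/n)\tilde H\tilde H^\top$. Here $\tilde H$ consists of the retained rows and the first $j-1$ columns of $H$. Summing block norms gives $\|\tilde H\|\le Ce^{\nu-\mu}$. Thus $\Sigma_j\preceq\varsigma^2I$, where $\varsigma=Ce^{\nu-\mu}/\sqrt n$.

Add $(\varsigma^2I-\Sigma_j)^{1/2}g_j$ to column $j$, with fresh independent standard Gaussian vectors $g_j$. Each new column is $\mathcal N(0,\varsigma^2I)$ given the past. The resulting matrix therefore has the law of $\varsigma G$, and its conditional expectation given $F$ is $Y$. Jensen's inequality and (5) give
$$
\mathbb E\|\mathcal L(HF)_{\mu\nu}\|^{2p}\le(C\varsigma b\sqrt p)^{2p}.
$$
With $p=p_\nu$, Markov's inequality bounds the failure probability by $e^{-h}(\nu+1)^{-3}$. Sum over $\mu\le\nu$. ∎

### A.4. Conjugation to a shift

For $a\in\mathbb R^{Nh}$, put $y(a)=\sum_{j<N}M^j\iota a_j$, so that $x(a)=Z\Pi y(a)$ by (4). Define
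$$
\mathcal M(H)=\sum_{r\ge1}S^rH(S^\top)^r .
$$
The bounds on $S$ give $|\mathcal M(H)|_{4\to2}\le b|H|_{4\to2}$.

**Lemma 3.** *Except with probability $Ce^{-h}$, the matrix $F$ is small, $|M^j\iota|_{0\to2}\le2e^{3j/b}$ for $j<N$, and for every $a$,*
$$
|y(a)-a|_2\le C\varepsilon|a|_4,\tag{6}
$$
$$
|y(a)-a-\mathcal M(\Delta+F)a|_2\le C\varepsilon^{3/2}|a|_4.\tag{7}
$$

*Proof.* **Step 1: the change of basis.** Define $T$ by
$$
T=-\mathcal L\big((I+T)F\big).
$$
Column $j$ of the right side uses only columns of $T$ before $j$. The equation therefore determines an adapted, strictly upper triangular matrix.

Let $\beta=2C_0\varepsilon_*\le1$. Let $\tau$ be the first $j$ for which the matrix obtained by zeroing the columns of $T$ after $j$ has $[\,\cdot\,]>\beta$, with $\tau=\infty$ if there is none. Let $\hat T$ keep only the columns of $T$ before $\tau$. Then $\hat T$ is adapted and $[\hat T]\le\beta$.

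Apply Lemma 2 to $(I+\hat T)/2$. On the resulting event, $T'=-\mathcal L((I+\hat T)F)$ satisfies (2) and $[T']\le\beta$. But $T'$ agrees with $T$ through column $\tau$, and zeroing columns cannot increase $[\,\cdot\,]$. This forces $\tau=\infty$. Hence $T=T'=\hat T$, and $T$ is small.

Applying Lemma 2 also to $\hat T/\beta$ shows that $\mathcal L(TF)$ is negligible. So $T$ differs from $T_0=-\mathcal L(F)$ by a negligible matrix.

**Step 2: the conjugated matrix.** Put $P=I+T$ and $P_1=I+\gamma STS^\top$. The equation for $T$ is equivalent to $P(I+F)=P_1$. In particular, $F=P^{-1}(P_1-P)$ is small.

On vectors whose last level vanishes, $P_1S=S(I+\gamma T)$. Upper triangular matrices preserve this subspace. On it we therefore have $P_1M=BP_1$, where
$$
B=S(I+E),\qquad E=-b^{-1}P^{-1}T+(I+\gamma T)\Delta P_1^{-1}.
$$
Since $P_1\iota=\iota$, it follows that $M^j\iota=P_1^{-1}B^j\iota$ for $j<N$.

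The matrix $bE$ is small and differs from $b\Delta-T$ by a negligible matrix. In particular, $|B|_{2\to2}\le e^{3/b}$, which proves the bound on $M^j\iota$.

**Step 3: summing over lags.** Telescoping $B^j-S^j$ gives $P_1y(a)=a+w$, where
$$
w=\sum_{r\ge1}B^{r-1}SE(S^\top)^ra,\qquad
|w|_2\le\frac{C\varepsilon}b\sum_{r\ge1}e^{3r/b}e^{-4r/b}|a|_4\le C\varepsilon|a|_4 .
$$
This proves (6), because $P_1^{-1}-I$ is small.

Telescoping also gives $|B^{r-1}-S^{r-1}|_{2\to2}\le C\sqrt\varepsilon\,(r/b)e^{3r/b}$. Hence $|w-\mathcal M(E)a|_2\le C\varepsilon^{3/2}|a|_4$. Expanding $P_1^{-1}$ and replacing $T$ by $T_0$, we find that, up to an error of the same order,
$$
y(a)-a=\big[\mathcal M(\Delta)-b^{-1}\mathcal M(T_0)-\gamma ST_0S^\top\big]a .
$$
Finally, $F=-T_0+\gamma ST_0S^\top$ and $\mathcal M(ST_0S^\top)=\mathcal M(T_0)-ST_0S^\top$. The bracket therefore equals $\mathcal M(\Delta+F)$, proving (7). ∎

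We record a consequence for the lower bound. We have $\|x(a)\|/\sqrt n=\|\Lambda\Pi(I+\Delta+F)y(a)\|$. Thus (3), (6) and (7) give
$$
\frac{\|x(a)\|^2}n-\|a\|^2=2\sum_{r\ge0}\big\langle(S^\top)^ra,(\Delta+F)(S^\top)^ra\big\rangle+O\big(\varepsilon^{3/2}|a|_4^2\big).\tag{8}
$$

### A.5. Complete history

By (3), (4) and Lemma 3,
$$
\|x(\bar a)-Z\bar a\|\le C\varepsilon\sqrt n\,|a|_4,\qquad\|X^jW\|\le6\sqrt n\,e^{3j/b}\quad(j<N).
$$
Let $w$ be a top right singular vector of $X^{N-1}$, chosen as a function of $X$. Then $\|X^{N-1}W\|\ge\|X^{N-1}\|\,\|W^\top w\|$. The variable $\|W^\top w\|^2$ is $\chi_h^2$, so it exceeds $e^{-3}h$ except with probability $e^{-h}$. Consequently,
$$
\|X^{N-1}\|\le C(b/\varepsilon)e^{3(N-1)/b}\le e^{4(N-1)/b},
$$
where we used $(N-1)/b\ge b/(4\varepsilon^2)$.

Dividing $j$ by $N-1$ with remainder now gives $\|X^jW\|\le6\sqrt n\,e^{4j/b}$ for every $j$, which implies (1). By Cauchy–Schwarz,
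$$
n^{-1/2}\|x(a)-x(\bar a)\|+\|a-\bar a\|\le C\sqrt b\,e^{-N/b}|a|_5\le C\varepsilon|a|_5 .
$$
This proves Proposition 1 for Ginibre recurrence. ∎

## Appendix B. Haar Coupling and the Upper Bound

### B.1. Haar-orthogonal recurrence

Now set $\varepsilon=\sqrt{bh/n}\le CR_{\rm Haar}(t)$, $\nu_0=\lceil\log(1/\varepsilon)\rceil$ and $N=b\nu_0$. Let $\Gamma_\nu$ be the Gram matrix of $n^{-1/2}(W,XW,\dots,X^{b\nu-1}W)$. We claim that, except with probability $Ce^{-h}$,
$$
\|\Gamma_\nu-I\|\le C\nu\varepsilon\qquad(1\le\nu\le\nu_0).\tag{9}
$$

Put $\ell=b\nu$ and $p=h\nu$, so that $\ell p/n=\nu^2\varepsilon^2\le1/8$ and $\ell\le e^p$. The matrix $\Gamma_\nu$ is block Toeplitz. As for scalar random Toeplitz matrices [18], we bound it by its symbol:
$$
\|\Gamma_\nu-I\|\le\sup_\omega\big\|n^{-1}W^\top D(\omega)W-I\big\|,\qquad D(\omega)=\sum_{|r|<\ell}e^{ir\omega}X^r .
$$
By Bernstein's inequality for trigonometric polynomials, this supremum is at most twice the maximum over $7\ell$ equally spaced angles.

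We use the Diaconis–Shahshahani identity [19]. If $2\sum_rrk_r\le n$, then
$$
\mathbb E\prod_r(\operatorname{Tr}X^r)^{k_r}=\mathbb E\prod_r\big(\sqrt r\,g_r+\mathbf 1_{\{r\text{ even}\}}\big)^{k_r},
$$
where the $g_r$ are independent standard Gaussians. It follows that $\sum_{1\le r<2\ell}\beta_r\operatorname{Tr}X^r$ has $L^{2p}$ norm at most $C\ell\sqrt p$ for all $\beta_r\in[-1,1]$.

The matrix $D=D(\omega)$ is Hermitian and $\|D\|\le2\ell$. Expanding $D$ and $D^2$, we obtain, except with probability $2e^{-2p}$,
$$
|\operatorname{Tr}D-n|\le C\ell\sqrt p,\qquad\|D\|_F^2\le2\ell n+C\ell^2\sqrt p\le C\ell n .
$$
Condition on such an $X$. Apply the Hanson–Wright inequality to the real and imaginary parts of $v^\top W^\top DWv'$, for $v,v'$ in a $1/4$-net of the unit sphere of size at most $9^h$. Except with probability $e^{-2p}$, this gives
$$
\|W^\top DW-(\operatorname{Tr}D)I\|\le C\big(\sqrt{\ell np}+\ell p\big).
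$$
A union bound over the angles and over $\nu$ proves (9).

Factor $\Gamma_{\nu_0}=\Psi^\top\Psi$, where $\Psi$ is block upper triangular by segments and has positive definite diagonal blocks. For $\nu\ge1$, the part of column segment $\nu$ above the diagonal is
$$
Y_\nu=(\Psi_{<\nu,<\nu}^\top)^{-1}(\Gamma_{\nu_0})_{<\nu,\nu}.
$$
The diagonal block is $((\Gamma_{\nu_0})_{\nu\nu}-Y_\nu^\top Y_\nu)^{1/2}$, with $Y_0=0$. By (9), $\|\Psi_{<\nu,<\nu}^{-1}\|\le2$, and column segment $\nu$ of $\Psi-I$ has norm at most $C(\nu+1)\varepsilon$. Hence $|\Psi-I|_{5\to0}\le C\varepsilon$.

The law of $(X,W)$ is invariant under $(X,W)\mapsto(VXV^\top,VW)$ for $V\in O(n)$. Therefore
$$
(W,XW,\dots,X^{N-1}W)=\sqrt n\,O\Psi,
$$
where $O$ is a uniform orthonormal frame independent of $\Gamma_{\nu_0}$. If $\Gamma_{\nu_0}$ is singular, we simply sample $O$ independently.

Let $\Psi'$ be the corresponding factor for an independent standard Gaussian $n\times Nh$ matrix. Its normalized Gram matrices also satisfy (9), by the usual singular value bounds, so $|\Psi'-I|_{5\to0}\le C\varepsilon$. The matrix $Z=\sqrt n\,O\Psi'$ is standard Gaussian, and
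$$
\|x(\bar a)-Z\bar a\|\le C\varepsilon\sqrt n\,|a|_5 .
$$
By orthogonality and (9), every block $X^{b\nu}(W,\dots,X^{b-1}W)$ has norm at most $2\sqrt n$. The lags $j\ge N$ thus contribute at most $C\sqrt n\,e^{-5\nu_0}|a|_5$. Also $\|a-\bar a\|\le e^{-5\nu_0}|a|_5$, and (1) is immediate. This proves Proposition 1 for Haar recurrence. ∎

### B.2. Proof of Theorem 1(a)

Let $\mathcal B=\{a\in\mathbb R^{Nh}:|a|_5\le4\}$. By Lemma 1 and Proposition 1, it suffices to show that, except with probability $Ce^{-h}$,
$$
\sup_{a,a'\in\mathcal B}\Big|\frac1n\psi(Za)^\top\psi(Za')-\mathbb E\,\frac1n\psi(Za)^\top\psi(Za')\Big|\le C\sqrt{\frac{bh}n}.\tag{10}
$$
Discarding all but the first $bk$ levels changes a point of $\mathcal B$ by at most $2^{-k}$. A volume bound in dimension $bhk$ therefore gives a $C2^{-k}$-net of $\mathcal B\times\mathcal B$ with at most $\exp(Cbhk^2)$ points.

Chain along these nets, starting from $(0,0)$, where the deviation vanishes. Each increment at stage $k$ is an average of $n$ independent centered variables of subexponential norm at most $C2^{-k}$. By Bernstein's inequality, all increments at that stage are at most
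$$
C2^{-k}\Big(\sqrt{bhk^2/n}+bhk^2/n\Big),
$$
except with probability $e^{-bhk^2}$. Summing over $k\ge1$ proves (10). ∎

## Appendix C. Lower Bounds

### C.1. Test inputs

Let $q=\lfloor m\rfloor$. Let $\mathcal C$ contain the sequences with $\|a_j\|\le q^{-1/2}$ for $j<q$ and $a_j=0$ otherwise. Set
$$
\delta=\sup_{a\in\mathcal C}\big|\|x(a)\|^2/n-\|a\|^2\big|.
$$
Since $(1-1/m)^j\ge1/e$ for $j<q$, every element of $\mathcal C/4$ is some $a(u)$ for the candidate with $\alpha=1$, $\sigma_r=1-1/m$, $L=\infty$ and amplitude one. By polarization,
$$
\big|\langle x(a),x(a')\rangle/n-\langle a,a'\rangle\big|\le2\delta\qquad(a,a'\in\mathcal C).\tag{11}
$$

Put $\ell=\lceil q/2\rceil$. Choose at least $\max(1,e^{d/8}/2)$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$ in absolute value. They exist by Hoeffding's inequality and greedy selection among normalized sign vectors.

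Let $\mathcal I$ consist of the pairs $(\omega,v)$, where $v$ is one of these vectors and $\omega=2\pi k/\ell$ with $0\le k<\ell/2$. Then $\log(1+|\mathcal I|)\ge c(d+\log m)$. Define
$$
\Phi(\omega,\omega')=\sum_{r=0}^{\ell-1}(\ell-r)\cos r\omega\cos r\omega' .
$$
The Fejér kernel formula gives $\Phi=\ell/2$ for distinct frequencies and $\Phi\ge\ell/2+\ell^2/4$ for equal ones. Thus, for distinct elements of $\mathcal I$,
$$
\Phi(\omega,\omega)-\langle v,v'\rangle^2\Phi(\omega,\omega')\ge3\ell^2/16.\tag{12}
$$

We also need a form of Sudakov's inequality. Suppose that centered jointly Gaussian variables $(\xi_i)_{i\in\mathcal I}$ are at $L^2$ distance at least $\varsigma$ from each other and from zero. Then, for any constants $\beta_i$,
$$
\mathbb P\Big(\max_i|\xi_i+\beta_i|\le c\varsigma\sqrt{d+\log m}\Big)\le\tfrac14.\tag{13}
$$
Indeed, Anderson's inequality [23] reduces this to $\beta_i=0$. If $\mathbb P(\max|\xi_i|\le s)>1/4$, every variance is at most $Cs^2$, and concentration gives $\mathbb E\max|\xi_i|\le Cs$. Sudakov's inequality then yields $s\ge c\varsigma\sqrt{\log(1+|\mathcal I|)}$.

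### C.2. Proof of Theorem 2

Condition on $X$, and write $\delta=\delta(W)$. We use the usual decoupling of a Gaussian quadratic form. Let $W'$ be an independent copy of $W$. The matrices $W^\pm=(W\pm W')/\sqrt2$ are again standard Gaussian.

For $i=(\omega,v)\in\mathcal I$, define a polynomial and a linear functional on $\mathbb R^{n\times d}$ by
$$
f_\omega(z)=q^{-1/2}\sum_{j<\ell}e^{ij\omega}z^j,\qquad\xi_i(Y)=\operatorname{Re}\big\langle f_\omega(X)Wv,\ f_\omega(X)Yv\big\rangle .
$$
The real and imaginary parts of the coefficients of $f_\omega v$ belong to $\mathcal C$. Polarizing in the input matrix gives
$$
|\xi_i(W')|\le n\big(\delta(W^+)+\delta(W^-)\big).\tag{14}
$$

Fix $W$ with $\delta(W)\le1/400$. Put
$$
\phi_\omega(z)=q^{-1/2}\sum_{j<\ell}\cos(j\omega)z^j,\qquad Y_i=\phi_\omega(X)Wvv^\top .
$$
Then $\|Y_i\|_F^2\le2n$. The product $f_{\omega'}\phi_\omega$ has degree less than $q$ and coefficients of modulus at most one. So (11) applies after rescaling by $\sqrt q$. For $i'=(\omega',v')$, it gives
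$$
\big|\xi_{i'}(Y_i)-n\langle v,v'\rangle^2q^{-3/2}\Phi(\omega,\omega')\big|\le4\delta(W)\,n\sqrt q .
$$
By (12), both $\xi_i(Y_i)$ and $(\xi_i-\xi_{i'})(Y_i)$ are at least $cn\sqrt q$ for $i'\ne i$. Dividing by $\|Y_i\|_F$ shows that, given $W$, the variables $\xi_i(W')$ satisfy (13) with $\varsigma=c\sqrt{nq}$.

Let $\delta_0=c\min\{1,R_{\rm Haar}(0)\}$ with $c$ sufficiently small. By (13) and (14), the probability that $\delta(W)$, $\delta(W^+)$ and $\delta(W^-)$ are all at most $\delta_0$ is at most $1/4$. These three variables have the same law, so
$$
\mathbb P\big(\delta>c\min\{1,R_{\rm Haar}(0)\}\big)\ge\tfrac14.\tag{15}
$$
For $\psi(x)=x$ we have $\mathcal E_\psi(m)\ge\delta/16$, which proves the theorem. ∎

### C.3. Ginibre recurrence

We show that, for a sufficiently small absolute constant $c_1$,
$$
\mathbb P\big(\delta\ge cR_{\rm Gin}(0)\big)\ge\tfrac14\qquad\text{whenever }R_{\rm Gin}(0)\le c_1.\tag{16}
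$$
For $m$ below any fixed constant, this follows from (15). We may therefore assume $\ell\ge16$.

Use Appendix A with $t=0$. For $(\omega,v)\in\mathcal I$, add the identities (8) for the real and imaginary parts of $(q^{-1/2}e^{ij\omega}v)_{j<q}$. The result is a function of $\Delta$, plus $O(\varepsilon^{3/2})$, plus
$$
\xi_{\omega,v}=\frac2q\sum_{k\le l<q}(q-l)\cos\big((l-k)\omega\big)\,v^\top F[k,l]\,v .
$$
For $k<l<\ell$, we have $2(q-l)/q\ge1$. By (3), the entries of these blocks $F[k,l]$ have variance at least $1/(2n)$. Keeping only these blocks and using (12), we find that for distinct indices
$$
\begin{aligned}
\mathbb E(\xi_{\omega,v}-\xi_{\omega',v'})^2
&\ge\frac1{2n}\sum_{r=1}^{\ell-1}(\ell-r)\big\|\cos(r\omega)vv^\top-\cos(r\omega')v'v'^\top\big\|_F^2\\
&\ge\frac{3\ell^2/8-2\ell}{2n}\ge\frac{cm^2}n .
\end{aligned}
$$
Similarly, $\mathbb E\xi_{\omega,v}^2\ge(\Phi(\omega,\omega)-\ell)/(2n)\ge cm^2/n$.

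Condition on $\Delta$, which is independent of $F$, and apply (13). Together with (8), this gives $2\delta\ge cR_{\rm Gin}(0)-C\varepsilon^{3/2}$ with probability at least $1/2$. Since $\varepsilon\le CR_{\rm Gin}(0)$, (16) follows.

### C.4. Proof of Theorem 1(b)

Let $g\sim\mathcal N(0,1)$ and $\kappa(s)=\mathbb E\psi(sg)^2$. The assumptions on $\psi$ give
$$
\kappa'(s)=2\mathbb E[g\psi(sg)\psi'(sg)]\ge c_\psi s\qquad(0\le s\le2).
$$
Choose $a\in\mathcal C/4$ as a measurable function of the Gram matrix of $(W,\dots,X^{q-1}W)$, so that $\varrho=\|x(a)\|/\sqrt n$ satisfies $|\varrho^2-\|a\|^2|\ge\delta/32$. Both ensembles are invariant under orthogonal conjugation. Hence $x(a)=\sqrt n\,\varrho\vartheta$, where $\vartheta$ is uniform on the sphere and independent of that Gram matrix.

Write $\vartheta=\zeta/\|\zeta\|$ with $\zeta$ a standard Gaussian vector. Since $\mathbb E\|\sqrt n\vartheta-\zeta\|^2\le C$, we have
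$$
\mathbb E\big|n^{-1}\|\psi(s\sqrt n\vartheta)\|^2-\kappa(s)\big|\le C/\sqrt n\qquad(0\le s\le2).
$$
Apply this conditionally with $s=\min(\varrho,2)$. For $\varrho>2$, use also that $\|\psi(s\sqrt n\vartheta)\|$ increases with $s$. The limiting kernel at $(a,a)$ is $\kappa(\|a\|)$, and $\|a\|\le1$. Markov's inequality thus shows that, except with probability $1/20$,
$$
\mathcal E_\psi(m)\ge c_\psi\min\{1,\delta\}-C/\sqrt n .
$$
Together with (15) and (16), this proves (b) when $\sqrt n\min\{1,R(0)\}$ exceeds a constant depending on $\psi$. In the Ginibre case we assume for now that $R(0)\le c_1$.

In the complementary case, it suffices to obtain an error $c_\psi/\sqrt n$. The candidate $\sigma_r=0$, $\alpha=1$ with amplitude one has the kernel entry $n^{-1}\sum_i\psi(W_{i1})^2$. This differs from its mean by at least $c_\psi/\sqrt n$ with probability at least $1/2$. The central limit theorem gives this for large $n$, and absence of atoms gives it for the remaining $n$.

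It remains to treat $R_{\rm Gin}(0)>c_1$. If $n<c_1^{-2}$, the preceding paragraph applies. Otherwise, decrease $m$ continuously and then $d$ one step at a time until $R_{\rm Gin}(0)\in[c_1/2,c_1]$. This only restricts the candidates and inputs, so the bound already proved applies. ∎

## Appendix D. Finite-Variance Recurrent Weights

We prove Theorem 3 using two published results.

- Bordenave, Chafaï and García-Zelada [20] show that, for i.i.d. entries of mean zero and variance one, $\det(I-zX)$ converges in law, locally uniformly on the open unit disk, to a random analytic function with no zeros.
- The master theorem of Golikov and Yang [5] implies the following for bounded entries and fixed $J,d$. All moments of the empirical law $\mu_n$ of the rows of $(W,XW,\dots,X^JW)$ converge in probability to those of the standard Gaussian law $\mu$. Hence the quadratic Wasserstein distance $\mathcal W_2(\mu_n,\mu)$ tends to zero in probability.

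Expand
$$
\det(I-zX)=\sum_k\chi_kz^k,\qquad\operatorname{adj}(I-zX)=\sum_kD_kz^k.
$$
The scalar $\chi_k$ and each entry of $D_k$ are signed sums of distinct multilinear monomials of degree $k$ in the entries of $X$. These monomials are orthogonal in $L^2$, as in the second-moment method of [20].

The monomials of $\chi_k$ correspond to permutations of $k$-subsets of $\{1,\dots,n\}$. Those of all entries of $D_k$ together correspond to permutations of $(k+1)$-subsets with one marked edge. Consequently,
$$
\mathbb E\chi_k^2\le1,\qquad\mathbb E\|D_k\|_F^2\le(k+1)n.\tag{17}
$$

**Remote lags.** Put $r=e^{-1/(4m)}$. By [20], $\inf_{|z|\le r}|\det(I-zX)|$ is bounded away from zero in probability. On the event that it is at least $\eta$, Parseval's identity gives
$$
\sum_jr^{2j}\|X^j\|_F^2\le\eta^{-2}\sum_kr^{2k}\|D_k\|_F^2 .
$$
By (17) and the independence of $W$, the variable $\Xi_n=n^{-1}\sum_jr^{2j}\|X^jW\|_F^2$ is bounded in probability. Thus (1) holds with probability tending to one. Cauchy–Schwarz gives
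$$
\sup_{\|a\|_m\le4}\frac1n\Big\|\sum_{j>J}X^jWa_j\Big\|^2\le16\,\Xi_n\,e^{-J/(2m)}.\tag{18}
$$

**Finitely many lags.** Obtain $X'$ by truncating, recentering and rescaling the entries of $\sqrt nX$. The correlation $\varrho$ between an entry and its modification tends to one as the truncation level grows. The orthogonality used in (17) gives, uniformly in $n$,
$$
\mathbb E(\chi_k-\chi_k')^2\le2(1-\varrho^k),\qquad\mathbb E\|D_k-D_k'\|_F^2\le2(1-\varrho^k)(k+1)n .
$$
Comparing coefficients in $\det(I-zX)\sum_jz^jX^j=\operatorname{adj}(I-zX)$ yields
$$
X^k=D_k-\sum_{j<k}\chi_{k-j}X^j .
$$
By induction on $k$, the quantities $n^{-1/2}\|X^k\|_F$ and $n^{-1/2}\|X'^k\|_F$ are bounded in probability, and $n^{-1/2}\|X^k-X'^k\|_F\to0$ in probability as $\varrho\to1$, uniformly in $n$. The same holds after multiplication by the independent matrix $W$. The convergence $\mathcal W_2(\mu_n,\mu)\to0$ therefore passes from $X'$ to $X$.

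For coefficient sequences of norm at most one supported on $\{0,\dots,J\}$, coupling $\mu_n$ with $\mu$ bounds the kernel error uniformly by $C\mathcal W_2(1+\mathcal W_2)$, where $\mathcal W_2=\mathcal W_2(\mu_n,\mu)$. Combine this with Lemma 1 and (18), and let first $n$ and then $J$ tend to infinity. ∎
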